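# All-Order Adversarial Robustness of Pooled Convolutional Networks and Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks on $d$-dimensional inputs are typically fooled by changing each pixel by about $1/\sqrt d$, and this rate is often regarded as independent of the architecture. We prove that average pooling breaks it. For He-initialized convolutional ReLU networks of finite width and logarithmic depth, the $\ell_\infty$-distance from a given image to the decision boundary is $\sqrt{A/d}$ up to sub-polynomial factors, where $A$ is the product of the pooling-window sizes. When all down-sampling is done by average pooling, this distance is at least $1/\mathrm{polylog}(d)$, and $\mathrm{polylog}(d)$ channels suffice. The guarantee survives ordinary SGD on all layers, for any task that the network's kernel separates with margin $1/\mathrm{polylog}(d)$. A wide strided network trained in the same way stays vulnerable at radius $\mathrm{polylog}(d)/\sqrt d$.

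## 1 Introduction

Simon-Gabriel et al. (2019) asked why higher resolution makes image classifiers easier to attack. By counting paths, they found that at initialization the $\ell_1$-norm of the input gradient grows like $\sqrt d$, almost regardless of the topology.

In an appendix they noted an exception. Average pooling damps the path count, so a network that down-samples only by pooling might be robust at every resolution. That calculation is first-order, concerns untrained weights, and treats the ReLU gates as independent of the weights. Their trained, batch-normalized networks fell short of the prediction, and they ended with the hypothesis that adjusting existing architectures may not be enough.

Each of these restrictions matters. A small gradient at one point certifies nothing about a neighborhood. Multiplying layer norms does not help either: a network that alternates convolutions and poolings has about $\log d$ layers, so losing a constant per layer loses a power of $d$.

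We remove all three restrictions.

- We bound the error of the first-order expansion uniformly over an $\ell_\infty$-ball, for any succession of convolutional, strided, dense and average-pooling layers (Theorem 3). Weights are shared, the depth grows with $d$, and nothing is assumed about the gates.
- We deduce that the robust radius at initialization is $\sqrt{A/d}\cdot d^{o(1)}$ (Theorem 4). Pooled networks are robust at radius $1/\mathrm{polylog}(d)$ (Corollary 5).
- We prove that plain SGD, with no regularizer and no adversarial augmentation, trains pooled networks to small robust test error at such a radius. Wide strided networks keep the $1/\sqrt d$ rate (Theorem 6, Corollary 7).

Exchanging one standard module for another thus turns a polynomial dependence on the dimension into a polylogarithmic one.

**Related Literature.** Adversarial examples of relative size about $1/\sqrt d$ in random dense networks were established by Daniely & Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari & Wu (2022). Bartlett et al. also show that very deep networks escape them, but only by becoming nearly constant. Daniely (2025) treats convolutions, and Daniely & Mehalel (2026) reach the optimal $\ell_2$-distance for constant depth, smooth activations and no pooling. Vulnerability after training is proved in various settings by Wang et al. (2022), Melamed et al. (2023) and Rabinovich & Weiss (2026).

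The closest robustness guarantee is that of De Palma et al. (2021). At infinite width it gives an $\ell_\infty$-radius $\tilde\Omega(1/\sqrt{Ad})$, which deteriorates with pooling. Ours is larger by a factor $A$, up to logarithms, and holds at finite width. Bietti & Mairal (2019) show that functions of bounded norm in a convolutional RKHS are stable. This does not cover a random network, whose norm diverges with the width.

From earlier work we borrow the block-wise net and the counting of flipped gates (Allen-Zhu et al., 2019), the arc-cosine formulas (Cho & Saul, 2009; Hand & Voroninski, 2018), layer-wise kernel concentration (Daniely et al., 2016), and the regret analysis of SGD near initialization (Cao & Gu, 2019; Ji & Telgarsky, 2020).

## 2 From Architectures to Path Sums

**Networks.** Layer $\ell\in\{0,\dots,L\}$ lives on a periodic grid $G_\ell=(\mathbb Z/n_\ell)^2$, with $n_L=1$. An image has $c_0$ channels, so $d=c_0n_0^2$.

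Layer $\ell\ge1$ has an integer stride $s_\ell=n_{\ell-1}/n_\ell$ and a window of side $m_\ell\in[s_\ell,n_{\ell-1}]$ and size $q_\ell=m_\ell^2$. The *parents* of $r\in G_\ell$ are the positions $s_\ell r+o$ with $o\in\{0,\dots,m_\ell-1\}^2$. The patch at $r$ of a vector field $v$ on $G_{\ell-1}$ is
$$\hat v(r)=q_\ell^{-1/2}\big(v(s_\ell r+o)\big)_o .$$
We set $h_0=x/\sqrt{c_0}$. Each layer is of one of two kinds, and the first is a convolution.

- A *convolution* has $c$ channels and computes $h_\ell(r)=\sqrt{2/c}\,\big(W_\ell\hat h_{\ell-1}(r)\big)_+$. Dense layers are the case $s_\ell=m_\ell=n_{\ell-1}$.
- An *average pooling* has $m_\ell=s_\ell$, and $h_\ell(r)$ is the mean of $h_{\ell-1}$ over the parents of $r$.

The logit is $f_\theta(x)=\langle a,h_L\rangle$, with parameters $\theta=((W_\ell),a)$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

**Definition 1.** The *robust radius* at $x$ is
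$$\epsilon^*(x)=\inf\{\|\delta\|_\infty : f(x+\delta)f(x)\le0\}.$$

**The path sum.** Give each edge from a parent into layer $\ell$ the weight $1/q_\ell$ for a convolution and $1/q_\ell^2$ for a pooling. For a pixel $p$, let $\pi(p)$ be the sum, over all paths from $p$ to the output, of the product of these weights. Up to normalization, this is the gradient variance predicted by Simon-Gabriel et al. Define
$$\Gamma=\sum_{p\in G_0}\sqrt{\pi(p)},\qquad A=\prod_{\text{poolings}}q_\ell .$$

**Lemma 2.** *We have $1\le\Gamma\le\prod_{\text{convolutions}}s_\ell=\sqrt{d/(c_0A)}$. The upper bound is attained if every $s_\ell$ divides $m_\ell$.*

## 3 Bounding All Orders to Evaluate the Robust Radius

### 3.1 Core Idea: Errors Add Up over Layers

We begin informally. Take a network that alternates stride-one convolutions with poolings. A change at one of the $N$ positions of a layer reaches the output damped by about $1/N$. The sensitivities of all positions therefore sum to about one. This is true of every hidden layer, not just of the input.

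Now write each ReLU as its linearization at $x$ plus an error. The output then changes by exactly the first-order term plus these errors, each transported by the Jacobian at $x$. A small attack flips few gates, so each error is a small fraction $\mu$ of the perturbation that caused it. If $w_k$ measures the perturbation at layer $k$, then
$$w_k\lesssim\epsilon+\mu\sum_{\ell<k}w_\ell .$$
Thus $w_k=O(\epsilon)$ as long as $\mu L$ is small. For $L\approx\log d$ this allows $\epsilon=1/\mathrm{polylog}(d)$.

Two points need care. First, the attacker chooses $\delta$ after seeing the weights, so $w_k$ must be the Gaussian width of the set of *all* reachable perturbations.

Second, the gates depend on the weights. With weight sharing, this creates correlations between neighboring positions that the path count ignores. Near an edge of the image they can be comparable to the main term at every scale. We show that they are governed by a positive linear recursion which the network's own forward kernel solves. Hence they do not compound.

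### 3.2 Formal Statements for Deep Networks

We use the following hypotheses $(\mathcal H)$ throughout.

- **H1** At initialization the entries of $\theta$ are independent $\mathcal N(0,1)$ variables. With our scaling, this is He-initialization up to a constant factor in $f$.
- **H2** Images belong to a set $\mathcal X\subset[-1,1]^d$ such that $\langle x(p),x'(p')\rangle\ge bc_0>0$ for all $x,x'\in\mathcal X$ and all pixels $p,p'$.
- **H3** $\Lambda$ is any number that is at least $L$, $c_0$, $1/b$, $\log d$, every $m_\ell/s_\ell$, and a large absolute constant.

H2 only concerns the encoding. It holds for pixel values in $[\frac12,1]$. It also holds for RGB values in $[-\frac12,\frac12]$ with a constant channel equal to $1$, that is, with a first-layer bias. No smoothness is required.

Below, $C$ denotes a sufficiently large absolute constant, and *with overwhelming probability* means with probability at least $1-e^{-\Lambda^2}$.

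**Theorem 3 (Uniform First-Order Expansion).** *Fix $x\in\mathcal X$ and $\epsilon,R\ge0$, and assume*
$$\nu:=\epsilon+\frac{1+\Gamma(\epsilon+R)}{\sqrt c}\le\Lambda^{-C}.$$
*With overwhelming probability, $\|\partial_xf_\theta(x)\|_1\le\Lambda^C\Gamma$ and, for all $\|\delta\|_\infty\le\epsilon$ and all $|V|\le R$,*
$$\big|f_{\theta+V}(x+\delta)-f_\theta(x)-\langle\partial_xf_\theta(x),\delta\rangle-\langle\partial_\theta f_\theta(x),V\rangle\big|\le\Lambda^C\nu^{1/4}\,\Gamma\,(\epsilon+R).\tag{1}$$

Call a family of networks with $d\to\infty$ *standard* if $c_0$, $1/b$, the ratios $m_\ell/s_\ell$ and the number of consecutive layers of stride one are bounded. We may then take $\Lambda=O(\log d)$.

**Theorem 4 (Robust Radius of CNNs).** *Consider a standard family with $c\ge\log^Cd$, and any images $x\in\mathcal X$ chosen independently of the weights.*

1. *With probability tending to one, $\epsilon^*(x)\ge1/(\Gamma\log^Cd)\ge\sqrt{A/d}\,/\log^Cd$.*
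2. *Suppose there is no pooling and $\Gamma\ge\log^Cd$. Then, in probability, $\epsilon^*(x)=(1+o(1))\,|f(x)|/\|\partial_xf\|_1$, and $\Gamma\epsilon^*(x)$ is bounded away from $0$ and $\infty$. One gradient-sign step attains this radius up to a factor $1+o(1)$.*
3. *For any mixture of strides and poolings, if every $s_\ell$ divides $m_\ell$ and $c\ge\exp(\log^{3/4}d)$, then $\epsilon^*(x)=\sqrt{A/d}\cdot d^{o(1)}$ with probability tending to one.*

Part 1 and Lemma 2 give the following.

**Corollary 5 (Robustness of Average-Pooled CNNs).** *Suppose a standard family uses stride-one convolutions and average poolings down to a grid of bounded size, followed by dense layers. For every $c\ge\log^Cd$, with probability tending to one, no perturbation with $\|\delta\|_\infty\le1/\log^Cd$ changes the class of $x$.*

All proofs are in Appendix A.

**Remarks.**

- There is no upper bound on $c$. The number of weights may also be as small as $\mathrm{polylog}(d)$, far fewer than the number of coordinates the attacker controls.
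- Shrinking the image before the first convolution would also give robustness, but it erases fine texture. Interleaved poolings do not. Take a gray-scale image $x$ whose first-layer patches make angles $\varphi_r$ with the flat patch, and let $\mathbf 1$ be the all-ones image. By (4) below, for the networks of Corollary 5, the infinite-width limit of $\langle h_L(x),h_L(\mathbf 1)\rangle$ exceeds the mean of $x$ by $\Omega(\mathrm{avg}_r\,\varphi_r^3)$. For a flat image it equals the mean. So a pixel-scale checkerboard stays at constant feature distance from the flat image with the same mean, at every resolution.

## 4 Results after Training

### 4.1 Ordinary SGD

Let $K^\infty(x,x')=\lim_{c\to\infty}\langle h_L(x),h_L(x')\rangle$ be the kernel of the architecture. A distribution on $\mathcal X\times\{\pm1\}$ is *$R$-realizable* if some function $F$ of norm at most $R$ in the RKHS of $K^\infty$ satisfies $yF(x)\ge1$ on its support. This condition involves clean images only.

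We train all layers on independent samples with the logistic loss $\mathcal L(z)=\log(1+e^{-z})$:
$$\theta_{t+1}=\theta_t-\gamma\,\partial_\theta\mathcal L\big(y_tf_{\theta_t}(x_t)\big).$$
The output $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

**Theorem 6 (Robustness and Vulnerability after SGD).** *Let the data be $R$-realizable with $1\le R\le e^\Lambda$, and put $Z=\Gamma R\Lambda$. Take $c\ge Z^C$, a step size $\gamma\in[e^{-\Lambda^{3/2}},Z^{-C}]$, and $T=\lceil\Lambda^7R^4/\gamma\rceil$. With probability at least $1-1/\Lambda$ over the initialization, the training and a fresh test point $(x,y)$, the following hold.*

1. *We have $yf_{\hat\theta}(x+\delta)>0$ for all $\|\delta\|_\infty\le Z^{-C}$.*
2. *If there is no pooling, $\Gamma\ge(R\Lambda)^C$ and $c\ge(dR\Lambda)^C$, then $yf_{\hat\theta}(x+\delta)<0$ for some $\|\delta\|_\infty\le\Lambda^6R^2/\Gamma$.*

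For the networks of Corollary 5, $Z=O(R\log d)$. The required width, the number of samples and the inverse robust radius are then all polynomial in $R$ and $\log d$.

### 4.2 Up-Sampled Images

Simon-Gabriel et al. measured dimension dependence by enlarging a fixed data set through pixel copying. We can analyze this experiment.

Fix finitely many pairwise non-proportional images of side $n$ that satisfy H2, with arbitrary labels and the uniform distribution. Up-sample them by a factor $2^{J+2}$. We compare two networks, each with $J$ stages followed by one dense layer:

- in the *pooled* network, a stage is a $4\times4$ convolution of stride one followed by a $2\times2$ average pooling;
- in the *strided* network, a stage is a $4\times4$ convolution of stride two.

Their weight matrices have the same shapes.

**Corollary 7 (Pooling versus Striding).** *There is a constant $C'$, depending only on the base data set, and a common choice of width, step size and number of steps, such that both trained networks have expected test error $o(1)$ as $d\to\infty$. The pooled network has expected robust error $o(1)$ at radius $1/\log^{C'}d$. The strided network has expected robust error $1-o(1)$ at radius $\log^{C'}d/\sqrt d$.*

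## 5 Conclusion

The robust radius of a random convolutional network is set by how it down-samples. Strides shrink the radius, whereas average poolings cost at most logarithmic factors overall. Ordinary training near initialization preserves the difference.

The results have limits. The exponent $C$ is large, so they describe scaling and give no useful certificate at current image sizes. The certificates are for the $\ell_\infty$-norm. We do not cover training that moves far from initialization, residual connections, max-pooling or batch normalization. In particular, the batch-normalized experiments of Simon-Gabriel et al. lie outside our setting. Since batch normalization makes gradients grow exponentially with depth (Yang et al., 2019), it is a natural candidate for the gap they observed, but we have not proved this.

## A Proofs

The symbol $\lesssim$ hides absolute constants, and $C$ may change from line to line. Statements that hold with overwhelming probability follow from a union bound over $e^{O(\Lambda)}$ events, each failing with probability $O(e^{-\Lambda^3})$. Larger unions are counted explicitly.

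### A.1 Proof of Lemma 2

Let $\Pi_\ell$ be the $G_\ell\times G_{\ell-1}$ matrix of edge weights, and set
$$\Pi_{k,j}=\Pi_k\cdots\Pi_{j+1},\qquad\Gamma_{k,j}=\sum_{p\in G_j}\sqrt{\Pi_{k,j}(r,p)},\qquad\Gamma_k=\Gamma_{k,0}.$$
By translation invariance, $\Gamma_{k,j}$ does not depend on $r\in G_k$. We have $\Gamma=\Gamma_L$.

Two positions of a layer are *neighbors* if their receptive fields in the image intersect. Let $M$ be the largest number of neighbors of a position, itself included.

**Lemma 8.** *We have $M\le\Lambda^5$, and $M=O(1)$ in a standard family. For $i\le j\le k$,*
$$1\le\Gamma_{k,j}\le\Gamma_{k,i},\qquad\Gamma_{k,j}\Gamma_{j,i}\le\sqrt M\,\Gamma_{k,i}.\tag{2}$$
*In particular, $\Gamma_k\le\sqrt M\,\Gamma$.*

*Proof.* The receptive fields of layer $k\ge1$ are squares spaced $n_0/n_k$ apart. In units of this spacing, their side is at most $\sum_{\ell\le k}(m_\ell/s_\ell)(n_k/n_\ell)$. This sum is at most $\Lambda^2$, and it is bounded in a standard family. The bounds on $M$ follow.

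Multiply a nonnegative row vector by $\Pi_j$. For a pooling, the sum of the square roots of the entries is unchanged. For a convolution, the result is an average of $q_j$ injectively relabeled copies of the row, so by concavity that sum does not decrease. Since $\Gamma_{k,k}=1$, this gives the first part of (2).

For fixed $p\in G_i$, at most $M$ positions $p'\in G_j$ have $\Pi_{j,i}(p',p)\ne0$. By Cauchy–Schwarz,
$$\sum_{p'}\sqrt{\Pi_{k,j}(r,p')\Pi_{j,i}(p',p)}\le\sqrt{M\,\Pi_{k,i}(r,p)}.$$
Summing over $p$ gives the second part. ∎

The rows of $\Pi_\ell$ sum to $1$ for a convolution and to $1/q_\ell$ for a pooling. So $\sum_p\pi(p)=1/A$, and Cauchy–Schwarz gives $\Gamma\le n_0/\sqrt A$. If $s_\ell$ divides $m_\ell$, every position of $G_{\ell-1}$ is a parent equally often. When this holds for all $\ell$, $\pi$ is constant and equality holds. This proves Lemma 2.

### A.2 Jacobians with the True Gates

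Fix $x$. At a convolution, write $u(r)=\hat h_{\ell-1}(r)$ and $D(r)=\mathrm{diag}(1\{W_\ell u(r)>0\})$. The layer's Jacobian sends a field $v$ to
$$v^+(r)=\sqrt{2/c}\,D(r)W_\ell\hat v(r).$$
In particular, $h_{\ell-1}^+=h_\ell$.

Let $u,u'$ be nonzero vectors at angle $\varphi$, with directions $\bar u,\bar u'$, and let $g$ be standard Gaussian. Integrating in polar coordinates in the plane of $u,u'$ gives
$$B(u,u'):=2\,\mathbb E\big[1_{g\cdot u>0}1_{g\cdot u'>0}\,gg^\top\big]=\Big(1-\frac\varphi\pi\Big)I+\frac{\sin\varphi}\pi\,O.\tag{3}$$
Here $O$ exchanges $\bar u$ and $\bar u'$ and vanishes on their orthogonal complement. Consequently
$$\langle u,Bu'\rangle=|u||u'|\,\kappa(\cos\varphi),\qquad\kappa(\cos\varphi)=\cos\varphi+\frac{\sin\varphi-\varphi\cos\varphi}\pi.\tag{4}$$
We have $\kappa\le1$ and $\kappa(\cos\varphi)-\cos\varphi\gtrsim\varphi^3$.

Let $v,v'$ be fields determined by the earlier layers. Conditionally on those layers, $\langle v^+(r),v'^+(r')\rangle$ is a mean of $c$ independent sub-exponential variables. For $\eta\le1$, Bernstein's inequality gives
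$$\big|\langle v^+(r),v'^+(r')\rangle-\langle\hat v(r),B(u(r),u(r'))\,\hat v'(r')\rangle\big|\le\eta\,|\hat v(r)|\,|\hat v'(r')|\tag{5}$$
except with probability $2e^{-c_1\eta^2c}$, where $c_1>0$ is absolute.

Unless stated otherwise, $\eta=\Lambda^{-17}$ and $c\ge\Lambda^{40}$. Taking patches and pooling both average inner products. So H2, (4) and (5) give, by induction on $\ell$,
$$b/2\le K_\ell(r,r'):=\langle h_\ell(r),h_\ell(r')\rangle\le2\qquad\text{for all }\ell,r,r'.\tag{6}$$

Write $J_{k,j}(r,p)=\partial h_k(r)/\partial h_j(p)$. The next lemma is the rigorous form of the path count.

**Lemma 9.** *Let $P=\Lambda^{30}$. With overwhelming probability, for all $j\le k$ and $r\in G_k$,*
$$\sum_{p\in G_j}\|J_{k,j}(r,p)\|\le P\,\Gamma_{k,j}.$$

*Proof.* **Step 1: Reduction to fixed vectors.** Split the channels of layer $j$ into $O(\eta^{-2})$ blocks of size at most $c_1\eta^2c/4$. Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of these blocks. Then $|\mathcal N|\lesssim\eta^{-2}e^{c_1\eta^2c/2}$, and every linear map $J$ satisfies $\|J\|\lesssim\eta^{-1}\max_{v\in\mathcal N}|Jv|$.

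Consider the fields $t_\ell=J_{\ell,j}(\cdot,p)v$ with $v\in\mathcal N$. By a union bound, we may assume that (5) holds for the pairs $(t,t)$, $(t,h)$ and $(h,h)$, for all $j,p,v$, all layers and all positions.

Fix $j$ and choose any $v_p\in\mathcal N$ for each $p\in G_j$. Put $t^p_\ell=J_{\ell,j}(\cdot,p)v_p$ and
$$Y_\ell=\max_r\sum_p|t^p_\ell(r)|,\qquad\lambda_\ell=\max_{r,r'}\frac{\sum_p|\langle t^p_\ell(r),h_\ell(r')\rangle|}{K_\ell(r,r')}.$$
It suffices to show that $Y_k\lesssim\Lambda^{12.5}\Gamma_{k,j}$ for every such choice.

**Step 2: Correlations with the forward pass.** By (6), $\lambda_j\le3/b$. Pooling and taking patches apply the same averages to the inner products in the numerator and in the denominator, so they do not increase the maximal ratio.

At a convolution, write $u=u(r)$ and $u'=u(r')$. By (3), $Bu'$ is a nonnegative combination of $u'$ and $u$. Therefore
$$\sum_p|\langle\hat t^p_{\ell-1}(r),Bu'\rangle|\le\lambda_{\ell-1}\Big[\Big(1-\frac\varphi\pi\Big)\langle u,u'\rangle+\frac{\sin\varphi}\pi\frac{|u'|}{|u|}\langle u,u\rangle\Big]=\lambda_{\ell-1}\langle u,Bu'\rangle.$$
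By (5) and (6), $\langle u,Bu'\rangle\le(1+4\eta/b)K_\ell(r,r')$ and $|\hat t^p_{\ell-1}(r)|\le\sqrt2\,|t^p_\ell(r)|$. Applying (5) to the pair $(t^p,h)$ then gives
$$\lambda_\ell\le(1+4\eta/b)\lambda_{\ell-1}+4\eta Y_\ell/b.$$
Hence
$$\lambda_\ell\lesssim b^{-1}\Big(1+\eta\sum_{i=j}^\ell Y_i\Big).\tag{7}$$

**Step 3: A diagonal majorant.** Fix $p$ and drop it from the notation. Let $Q_\ell$ be the Gram matrix of the vectors $t_\ell(r)$. We construct $\tau_\ell$ with $Q_\ell\preceq\mathrm{diag}(\tau_\ell)$, starting from $\tau_j=1_{\{p\}}$.

Pooling windows are disjoint, so at a pooling we may take $\tau_\ell=\Pi_\ell\tau_{\ell-1}$.

At a convolution, each map $r\mapsto s_\ell r+o$ is injective. So the Gram matrix $\hat Q$ of the patches $\hat t(r)$ satisfies $\hat Q\preceq\mathrm{diag}(\Pi_\ell\tau_{\ell-1})$. The positions with $\hat t(r)\ne0$ are mutual neighbors, so there are at most $M$ of them. By (3) and (5), $Q_\ell$ is a sum of three matrices.

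The first is the entrywise product of $\hat Q$ with $(1-\varphi_{rr'}/\pi)_{r,r'}$. The latter is the Gram matrix of the functions $\sqrt2\,1_{g\cdot u(r)>0}$ and has unit diagonal. By the Schur product theorem, the first matrix is at most $\mathrm{diag}(\Pi_\ell\tau_{\ell-1})$.

The second comes from $O$ and has zero diagonal. Put
$$\sigma_\ell(r)=\sum_{r'\text{ neighbor of }r}|\langle\hat t(r),\bar u(r')\rangle|.$$
The basis dual to $\bar u,\bar u'$ in their plane consists of vectors of norm $1/\sin\varphi$. Hence the $(r,r')$ entry is at most $\sigma_\ell(r)|\hat t(r')|$ in absolute value. The quadratic form at a vector $\alpha$ is thus at most
$$\Big(\sum_r|\alpha_r|\sigma_\ell(r)\Big)\Big(\sum_r|\alpha_r||\hat t(r)|\Big)\le\frac1L\sum_r\alpha_r^2|\hat t(r)|^2+M^2L\sum_r\alpha_r^2\sigma_\ell(r)^2.$$

The third is the error in (5). It is at most $\eta M\,\mathrm{diag}(|\hat t(r)|^2)$, and $\eta M\le1/L$.

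We may therefore take
$$\tau_\ell=(1+2/L)\,\Pi_\ell\tau_{\ell-1}+M^2L\,\sigma_\ell^2.$$

**Step 4: Summing over sources.** Unroll this recursion and take square roots:
$$|t^p_k(r)|\lesssim\sqrt{\Pi_{k,j}(r,p)}+M\sqrt L\sum_{\ell}\sum_{r'}\sqrt{\Pi_{k,\ell}(r,r')}\;\sigma^p_\ell(r'),$$
where $\ell$ runs over the convolutions in $(j,k]$. By Step 2, $\sum_p\sigma^p_\ell(r')\le\sqrt2M\lambda_{\ell-1}$. So
$$Y_k\lesssim\Gamma_{k,j}+M^2\sqrt L\sum_\ell\Gamma_{k,\ell}\lambda_{\ell-1}.$$
Let $y=\max_{i\ge j}Y_i/\Gamma_{i,j}$. For $j\le i\le\ell$, (2) gives $\Gamma_{k,\ell}\Gamma_{i,j}\le\sqrt M\,\Gamma_{k,j}$. Inserting (7),
$$y\lesssim M^2L^{3/2}b^{-1}\big(1+\eta L\sqrt M\,y\big)\le\Lambda^{12.5}+y/\Lambda.$$
Hence $y\lesssim\Lambda^{12.5}$. ∎

### A.3 Proof of Theorem 3

For a bounded set $S$, let $w(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|$ and $\mathrm{rad}(S)=\sup_{v\in S}|v|$. We use the following standard facts (Vershynin, 2018).

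- The width is subadditive, and $w(JS)\le\|J\|w(S)$.
- We have $\mathrm{rad}(S)\lesssim w(S)$. For $S\subset\mathbb R^c$, also $w(S)\le\sqrt c\,\mathrm{rad}(S)$.
- Except with probability $e^{-\Lambda^3}$, $\sup_{v\in S}|\langle g,v\rangle|\le\Lambda^2w(S)$.
- The unit vectors of $\mathbb R^c$ with at most $2\zeta c$ nonzero entries have width $\lesssim\mu\sqrt c$, where $\mu=\sqrt{\zeta\log(e/\zeta)}$.

For a family of fields, $w$ and $\mathrm{rad}$ denote the maximum over positions.

**Lemma 10.** *Fix a bounded set $S$, a vector $u\ne0$ and $\zeta\in[\Lambda^4/c,\frac12]$. Let $W$ be a standard Gaussian matrix with $c$ rows, and $D=\mathrm{diag}(1\{Wu>0\})$. Except with probability $O(e^{-\Lambda^3})$, at most $\zeta c/2$ entries of $Wu$ have absolute value at most $\zeta|u|/2$, and for all $v,v'\in S$ and $|I|\le2\zeta c$,*
$$|Wv|\le\sqrt c\,|v|+\Lambda^2w(S),\qquad|DWv|\le\sqrt{c/2}\,|v|+\Lambda^2w(S),$$
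$$|(W(v-v'))_I|\le C\mu\sqrt c\,|v-v'|+\Lambda^2w(S).$$

*Proof.* The first claim is a Chernoff bound.

For any norm $N\le|\cdot|$, Schechtman's deviation inequality (Vershynin, 2018, Theorem 11.1.5) states that
$$\mathbb E\sup_{v\in S}|N(Wv)-\mathbb EN(Wv)|\lesssim w(S).$$
The supremum is $\mathrm{rad}(S)$-Lipschitz in $W$, so it is $\lesssim\Lambda^{3/2}w(S)$ except with probability $e^{-\Lambda^3}$. Taking $N=|\cdot|$ gives the first inequality. Taking $N(z)=\max_{|I|\le2\zeta c}|z_I|$ on $S-S$ gives the third.

For the second, condition on $D$ and multiply the active rows by independent random signs. This leaves $|DWv|$ unchanged and makes those rows standard Gaussian. Their number is at most $c/2+\Lambda^{3/2}\sqrt c$, except with probability $e^{-\Lambda^3}$. Apply the case $N=|\cdot|$ to them. ∎

**Step 1: An exact decomposition.** For $\omega=(\delta,V)$ in the given ranges, let $\Delta_k(\omega)$ be the resulting change of $h_k$. This family of fields is determined by $W_1,\dots,W_k$.

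Consider one position of a convolution $\ell$, and drop the indices. The pre-activation changes from $z=Wu$ to
$$z'=z+W\hat\Delta+\xi,\qquad\xi=V_\ell(u+\hat\Delta).$$
Put $\psi=z'_+-Dz'$. Then
$$\Delta_\ell=\sqrt{2/c}\,D(W\hat\Delta+V_\ell u)+e_\ell,\qquad e_\ell=\sqrt{2/c}\,(\psi+DV_\ell\hat\Delta).$$
At poolings set $e_\ell=0$. Dropping all $e_\ell$ from the recursion gives the first-order change $\Delta^{\rm lin}_k$, and $\Delta_k-\Delta_k^{\rm lin}=\sum_{\ell\le k}J_{k,\ell}e_\ell$. Lemma 9 therefore yields
$$w(\Delta^{\rm lin}_k)\le P\Gamma_k(\sqrt{c_0}\,\epsilon+2LR),\qquad w(\Delta_k-\Delta^{\rm lin}_k)\le P\sum_{\ell\le k}\Gamma_{k,\ell}\,w(e_\ell).\tag{8}$$
The readout $a$ is independent of these sets. So the first bound, with $R=0$ and $\epsilon=1$, proves $\|\partial_xf\|_1\le\Lambda^C\Gamma$.

Assume $\epsilon+R>0$, since otherwise (1) is trivial. Set
$$H=\Lambda^2P(\epsilon+R),\qquad E_\ell=\frac{\Lambda^5H\Gamma_\ell}{\sqrt c},\qquad\rho=\Lambda^{11}P\nu,\qquad\zeta=\Lambda\rho^{2/3}.$$
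Then $E_\ell\le\rho/\Lambda^{3/2}$, Lemma 10 applies with this $\zeta$, and $\rho\le\mu\le\Lambda^{11}\nu^{1/4}$. We prove by induction that
$$\mathrm{rad}(\Delta_k)\le\rho/2,\qquad w(\Delta_k)\le H\Gamma_k.\tag{9}$$
Both bounds hold for $k=0$. Poolings do not increase the radius.

Suppose (9) holds before a convolution $\ell$. At each position, the set $S$ of patches $\hat\Delta$ contains $0$ and has radius at most $\mathrm{rad}(\Delta_{\ell-1})$. Since $\sqrt{q_\ell}=\Gamma_{\ell,\ell-1}$, (2) gives
$$w(S)\le\sqrt{q_\ell}\,H\Gamma_{\ell-1}\le\sqrt M\,H\Gamma_\ell.$$
Also $|\xi|\le3R$, so $\Lambda^2w(S)+|\xi|\le\sqrt c\,E_\ell$. We apply Lemma 10 to $S$, conditionally on the earlier layers.

**Step 2: Few gates flip.** We have $|z'-z|\le\sqrt c\,\rho$. A gate $i$ can flip only if $|z_i|\le|z_i'-z_i|$. Treat the gates with $|z_i|\le\zeta|u|/2$ separately and use (6). The set $I(\omega)$ of flipped gates then satisfies
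$$|I(\omega)|\le\frac{\zeta c}2+\frac{8c\rho^2}{b\zeta^2}\le\zeta c.$$
The vector $\psi(\omega)$ is supported on $I(\omega)$, and $\psi_i$ is a $1$-Lipschitz function of $z_i'$. Write $\tilde\psi=\sqrt{2/c}\,\psi$. Lemma 10, applied to $I(\omega)\cup I(\omega')$, gives
$$|\tilde\psi(\omega)-\tilde\psi(\omega')|\lesssim\mu\,|\hat\Delta(\omega)-\hat\Delta(\omega')|+E_\ell.\tag{10}$$

**Step 3: The radius.** Combine (10) at $\omega'=0$ with the bound on $|DWv|$:
$$\mathrm{rad}(\Delta_\ell)\le(1+C\mu)\,\mathrm{rad}(\Delta_{\ell-1})+CE_\ell.$$
Since $\mu L$ is small, this gives $\mathrm{rad}(\Delta_\ell)\lesssim\epsilon+L\rho/\Lambda^{3/2}$. Hence $\mathrm{rad}(\Delta_\ell)\le\rho/2$.

**Step 4: The width.** Choose a finite set $\Omega_0$ of parameters, containing $0$, whose patches form a maximal $(E_\ell/\mu)$-separated subset of $S$. On $\Omega_0$, the right side of (10) is at most $2\mu|\hat\Delta(\omega)-\hat\Delta(\omega')|$. Since $\tilde\psi(0)=0$, the Sudakov–Fernique inequality gives
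$$w(\tilde\psi(\Omega_0))\lesssim\mu\,w(S)\le\mu\sqrt c\,E_\ell.$$
By maximality and (10), every $\tilde\psi(\omega)$ differs from a point of $\tilde\psi(\Omega_0)$ by a $2\zeta c$-sparse vector of norm $\lesssim E_\ell$. Such vectors also have width $\lesssim\mu\sqrt c\,E_\ell$. The other term of $e_\ell$ has width $\lesssim R\rho\le\mu H$. Hence
$$w(e_\ell)\lesssim\mu\Lambda^5H\Gamma_\ell.$$
Once this is known for all convolutions up to a layer $k$ of either kind, (8) and (2) give
$$w(\Delta_k-\Delta_k^{\rm lin})\le\Lambda^C\nu^{1/4}H\Gamma_k.\tag{11}$$
For small enough $\nu$, this is at most $H\Gamma_k/2$. So is $w(\Delta_k^{\rm lin})$, which closes the induction.

**Step 5: The output.** Let $V_a$ be the readout component of $V$. The remainder in (1) equals
$$\langle a,\Delta_L-\Delta_L^{\rm lin}\rangle+\langle V_a,\Delta_L\rangle.$$
Its absolute value is at most $\Lambda^2w(\Delta_L-\Delta_L^{\rm lin})+R\rho$, and (11) concludes. ∎

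### A.4 Proof of Theorem 4

Let $\beta_i=|\partial h_L/\partial x_i|$ and $\beta=\sum_{i\le d}\beta_i$. Given the hidden layers, $\partial f/\partial x_i=\beta_ig_i$, where the $g_i$ are standard Gaussian and possibly dependent. So $\mathbb E_a\|\partial_xf\|_1\le\beta$.

If $\|\partial_xf\|_1\le s\beta$, the indices with $|g_i|\le2s$ carry at least half of $\beta$. By Markov's inequality,
$$\mathbb P_a\big(\|\partial_xf\|_1\le s\beta\big)\le4s.\tag{12}$$

**Lemma 11.** *With overwhelming probability, the following hold.*

1. *Without pooling, $\frac12\sqrt{c_0}\,\Gamma\le\beta\le2\sqrt{c_0}\,\Gamma$.*
2. *In a standard family where every $s_\ell$ divides $m_\ell$, $\beta\ge\Gamma\exp(-O(L^{2/3}))$.*

*Proof.* Let $t_\ell=\partial h_\ell/\partial x_i$, where $i$ is a channel of pixel $p$.

Without pooling, (5) with $r=r'$ gives $|t_\ell(\cdot)|^2=(1\pm\eta)\,\Pi_\ell|t_{\ell-1}(\cdot)|^2$ entrywise. Hence $\beta_i^2=(1\pm\eta)^L\pi(p)/c_0$, which proves part 1.

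In part 2, constants may depend on the family. At a convolution $\ell$, consider the at most $M$ positions whose receptive field contains $p$. Let $\Theta_\ell(p)$ be the sum of the angles $\varphi_{rr'}$ over pairs of these positions. Let $\mathcal C$ be the cone of vectors $g$ with $g\cdot u(r)>0$ at all of them, and put $B_{\mathcal C}=2\,\mathbb E[1_{\mathcal C}\,gg^\top]$.

A union bound and (3) give $B_{\mathcal C}\succeq(1-\Theta_\ell(p))I$. By (6) and Slepian's inequality, $\mathcal C$ has probability at least $2^{-M}$, so also $B_{\mathcal C}\succeq\Omega(1)I$. Together these give $B_{\mathcal C}\succeq e^{-O(\Theta_\ell(p))}I$.

Keeping only the rows $g_n$ of $W_\ell$ that lie in $\mathcal C$, we obtain for every $\alpha$
$$\Big|\sum_r\alpha_rt_\ell(r)\Big|^2\ge\frac2c\sum_{n}1_{\mathcal C}(g_n)\Big(g_n\cdot\sum_r\alpha_r\hat t(r)\Big)^2\ge(1-O(\eta))\,e^{-O(\Theta_\ell(p))}\Big|\sum_r\alpha_r\hat t(r)\Big|^2.$$
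The last step is Bernstein's inequality on pairs of vectors from an orthonormal basis of the span of the $\hat t(r)$.

Diagonal lower bounds pass through patches and poolings exactly as the upper bounds did in Lemma 9. Therefore
$$\beta_i^2\gtrsim\pi(p)\exp\Big(-O\Big(\sum_\ell\Theta_\ell(p)\Big)\Big).$$

It remains to bound the angles. Consider $\mathrm{avg}_{r,r'}K_\ell(r,r')=|\mathrm{avg}_rh_\ell(r)|^2$, which is at most $2$. Pooling preserves it. Taking patches does not decrease it, by Jensen's inequality and because $s_\ell$ divides $m_\ell$. By (4) and (5), the ReLU increases it by at least $\Omega(\mathrm{avg}\,\varphi_{rr'}^3)-2\eta$. So $\sum_\ell\mathrm{avg}\,\varphi^3=O(1)$, and Hölder's inequality gives $\sum_\ell\mathrm{avg}\,\varphi=O(L^{2/3})$.

Now $\varphi_{rr'}\le\mathrm{avg}_{r''}(\varphi_{rr''}+\varphi_{r'r''})$, and each receptive field contains at most a fraction $M/|G_\ell|$ of the pixels. Hence $\mathrm{avg}_p\Theta_\ell(p)\le2M^2\,\mathrm{avg}\,\varphi$. Since $\pi$ is constant, Jensen's inequality over $p$ concludes. ∎

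We now apply Theorem 3 with $R=0$ and $\Lambda$ of order $\log d$. By (6), $|f(x)|$ is bounded away from $0$ and $\infty$ in probability.

*Part 1.* Take $\epsilon=1/(\Gamma\log^Cd)$. If this $C$ is large compared with the constant of Theorem 3, then $f$ varies by $o(1)$ on the $\epsilon$-ball.

*Part 2.* Take $\epsilon=\Lambda/\Gamma$. The remainder in (1) is $o(1)$ on the whole ball. By Lemma 11, (12) and Markov's inequality, $\|\partial_xf\|_1/\Gamma$ is bounded away from $0$ and $\infty$ in probability. The linearization first vanishes at distance $|f(x)|/\|\partial_xf\|_1$, in the gradient-sign direction. The claims follow.

*Part 3.* The lower bound is part 1, and $\Gamma=\sqrt{d/(c_0A)}$. If $\Gamma\le\exp(\log^{3/4}d)$, it suffices that $\epsilon^*\le1$, which holds because $f(0)=0$.

Otherwise, put $\chi=\exp(\log^{0.7}d)$ and $\epsilon=\Lambda\chi/\Gamma$. By Lemma 11 and (12), $\|\partial_xf\|_1\ge\Gamma/\chi$ with probability tending to one. Moreover $\Lambda^C\nu^{1/4}\le1/(2\chi)$ for large $d$. So a gradient-sign step of size $\epsilon$ moves $f$ by at least $\Lambda/2$ in the chosen direction. This exceeds $|f(x)|$ with probability tending to one. ∎

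### A.5 Proof of Theorem 6

Gradients are those computed by backpropagation, with gates $1\{z>0\}$.

**Lemma 12.** *Fix $x\in\mathcal X$ and $R\ge1$. Let $c\ge(\Gamma R\Lambda)^C$ and $\nu=(1+\Gamma R)/\sqrt c$. With overwhelming probability,*
$$|\partial_\theta f_\theta(x)|\lesssim\sqrt L,\qquad\sup_{|V|\le R}|\partial_\theta f_{\theta+V}(x)-\partial_\theta f_\theta(x)|\le\Lambda^C\Gamma^2\nu^{1/4}.$$

*Proof.* Let $\mathcal J$ be the Jacobian of $h_L$ with respect to the hidden weights. Lemma 9 gives $\|\mathcal J\|\le2LP\Gamma/\sqrt c\le\Lambda^{-2}$.

For its Frobenius norm, take $\delta=0$ and $V$ standard Gaussian, and put $v_\ell=\max_r\mathbb E_V|\Delta^{\rm lin}_\ell(r)|^2$. Poolings do not increase $v_\ell$. At a convolution, let $\Sigma$ be the covariance of the incoming patch, and let $g_n$ be the rows of $W_\ell$. Then
$$\mathbb E_V|\Delta^{\rm lin}_\ell(r)|^2\le\frac2c\sum_nD_{nn}\,g_n^\top\Sigma g_n+4.$$
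The first term has conditional mean $\mathrm{tr}\,\Sigma\le v_{\ell-1}$, and each $D_{nn}g_n^\top\Sigma g_n$ has sub-exponential norm $\lesssim\mathrm{tr}\,\Sigma$. Bernstein's inequality gives $v_\ell\le(1+1/L)v_{\ell-1}+4$. So $\|\mathcal J\|_F^2=v_L\lesssim L$.

Gaussian concentration now gives $|\mathcal J^\top a|\le\|\mathcal J\|_F+\Lambda^2\|\mathcal J\|$. Together with $|h_L|\le\sqrt2$, this proves the first claim.

For the second, work on the event of Section A.3 with $\epsilon=0$. Let $\dot h_k$ be the derivative of $h_k$ at $\theta+V$ in a direction $U$ with $|U|\le1$. Let $\dot h^0_k$ be the same derivative at $\theta$. If $D'$ denotes the gates at $\theta+V$ and $v$ is the incoming patch of $\dot h_{\ell-1}$, then
$$\dot h_\ell=\sqrt{2/c}\,D(Wv+U_\ell u)+e_\ell,$$
$$e_\ell=\sqrt{2/c}\,\big[(D'-D)(Wv+U_\ell u)+D'(V_\ell v+U_\ell\hat\Delta)\big].$$
Put $E=\Lambda^{10}P\Gamma/\sqrt c$. For the family indexed by $(V,U)$, we show by induction that $w(\dot h_k)\le\Lambda^2P\Gamma_k$ and $\mathrm{rad}(\dot h_k)\le\Lambda^2E$.

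As before, the set $S$ of incoming patches satisfies $\Lambda^2w(S)\le\sqrt c\,E$. The matrix $D'-D$ has at most $\zeta c$ nonzero entries, and $R/\sqrt c\le\mu$. So Lemma 10 gives
$$\mathrm{rad}(\dot h_\ell)\le(1+C\mu)\,\mathrm{rad}(\dot h_{\ell-1})+CE,$$
which proves the radius bound.

The first part of $e_\ell$ is $\zeta c$-sparse and has norm $\lesssim\Lambda^2E$. The second has norm $\lesssim(R\Lambda^2E+\rho)/\sqrt c$. Hence
$$w(e_\ell)\lesssim\mu\sqrt c\,\Lambda^2E\le\Lambda^C\Gamma\nu^{1/4}.$$
As in (8), $w(\dot h_k^0)\le2LP\Gamma_k$ and $w(\dot h_k-\dot h^0_k)\le\Lambda^C\Gamma\nu^{1/4}\Gamma_k$. By the assumption on $c$, this closes the induction.

Finally, the change in the directional derivative of $f$ is
$$\langle a,\dot h_L-\dot h^0_L\rangle+\langle V_a,\dot h_L\rangle+\langle U_a,\Delta_L\rangle.$$
Each term is at most $\Lambda^C\Gamma^2\nu^{1/4}$ in absolute value. ∎

**Step 1: A comparator.** Run the margin perceptron in the RKHS. Start from $F_0=0$ and, while some support point has $yF_0(x)<1$, add $yK^\infty(x,\cdot)$ to $F_0$. Since $K^\infty(x,x)\le1$, after $N$ updates we have $\|F_0\|^2\le3N$ and $\langle F_0,F\rangle\ge N$. So the procedure stops after $N\le3R^2$ updates, made at points $(\tilde x_i,\tilde y_i)$.

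Next we compare the finite and infinite kernels. The expression (4), as a function of $(|u|^2,|u'|^2,\langle u,u'\rangle)$, is homogeneous of degree one. It is also nondecreasing on its convex domain, since its partial derivatives are
$$\frac{|u'|\sin\varphi}{2\pi|u|},\qquad\frac{|u|\sin\varphi}{2\pi|u'|},\qquad1-\frac\varphi\pi.$$
Averaging has the same two properties, so none of these operations amplifies relative errors. The bounds (5) and (6) apply equally to positions in two different images. With $\eta=c^{-1/4}$, each convolution adds a relative error of at most $4\eta/b$. So for fixed $x$, with overwhelming probability,
$$|\langle h_L(\tilde x_i),h_L(x)\rangle-K^\infty(\tilde x_i,x)|\le\frac1{6R^2}\qquad\text{for all }i.$$

Let $\theta^*$ be $\theta_0$ with $4\Lambda^2\sum_i\tilde y_ih_L(\tilde x_i)$ added to the readout. Then
$$|\theta^*-\theta_0|\le R_1:=17\Lambda^2R^2.$$
For each support point, with overwhelming probability, $|f_{\theta_0}(x)|\le\Lambda^2$ and therefore $yf_{\theta^*}(x)\ge\Lambda^2$.

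**Step 2: The SGD iterates.** We have $T\le e^{2\Lambda^{3/2}}$. So, except with probability $\Lambda^{-3}$, the conclusions of Step 1, Theorem 3 and Lemma 12 hold at all $T$ samples, with parameter radius $3R_1$. We use Theorem 3 both with $\epsilon=0$ and with $\epsilon=Z^{-C}$.

If $|\theta_t-\theta_0|\le3R_1$, these conclusions and $c\ge Z^C$ imply $\gamma|\partial_\theta f_{\theta_t}(x_t)|^2\le1$ and
$$\big|f_{\theta^*}(x_t)-f_{\theta_t}(x_t)-\langle\partial_\theta f_{\theta_t}(x_t),\theta^*-\theta_t\rangle\big|\le1.$$
Write $z_t=y_tf_{\theta_t}(x_t)$. The loss is convex and decreasing, and $\mathcal L'^2\le\mathcal L$. Hence
$$|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2+2\gamma\big(\mathcal L(\Lambda^2-1)-\mathcal L(z_t)\big)+\gamma\mathcal L(z_t).$$
By induction, for all $t\le T$,
$$|\theta_t-\theta^*|^2+\gamma\sum_{s<t}\mathcal L(z_s)\le R_1^2+2\gamma Te^{-\Lambda}\le2R_1^2.$$
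In particular, every iterate stays within $3R_1$ of $\theta_0$. The average loss is $O(\Lambda^{-3})$, so $z_t\ge1$ for all but a fraction $O(\Lambda^{-3})$ of the steps.

The sample $(x_t,y_t)$ is independent of $\theta_t$. For uniform $t$, the triple $(\theta_t,x_t,y_t)$ therefore has the law of $\hat\theta$ together with a fresh test point. We use it as such.

**Step 3: Robustness.** Apply (1) at $\delta$ and at $0$, with $V=\theta_t-\theta_0$. For $\|\delta\|_\infty\le\epsilon$,
$$|f_{\theta_t}(x_t+\delta)-f_{\theta_t}(x_t)|\le\Lambda^C\Gamma\big(\epsilon+2\nu^{1/4}(\epsilon+3R_1)\big).$$
This is less than $1$ when $\epsilon$ and $1/c$ are at most a sufficiently negative power of $Z$. Part 1 follows.

**Step 4: Vulnerability without pooling.** Write $(x,y)$ for the test point. Put
$$\epsilon=\Lambda^6R^2/\Gamma,\qquad x'=x-y\epsilon\,\mathrm{sign}\,\partial_xf_{\theta_0}(x).$$
By Lemma 11 and (12), $\|\partial_xf_{\theta_0}\|_1\ge\Gamma/\Lambda^2$ except with probability $O(\Lambda^{-2})$. Apply Theorem 3 with no parameter displacement. The assumptions on $\Gamma$ and $c$ make its remainder at most $\epsilon\Gamma/(2\Lambda^2)$. So
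$$yf_{\theta_0}(x')\le\Lambda^2-\Lambda^4R^2/2.$$

The point $x'$ depends on $\theta_0$, but it is one of the $2^d$ corners of the $\epsilon$-ball around $x$. Since $\epsilon\le b/6$, each corner, once halved, satisfies H2 with $b/8$ in place of $b$. Apply Theorem 3 and Lemma 12 at every halved corner, with no input perturbation and with $\Lambda d$ in place of $\Lambda$. This is allowed because $c\ge(dR\Lambda)^C$. The total failure probability is $O(2^de^{-\Lambda^2d^2})$.

The network is positively homogeneous in its input. So for all $|V|\le3R_1$,
$$|f_{\theta_0+V}(x')-f_{\theta_0}(x')|\lesssim\sqrt L\,R_1\lesssim\Lambda^3R^2.$$
Hence $yf_{\theta_t}(x')<0$. The failure probabilities in Steps 1–4 sum to $O(\Lambda^{-2})$, which is at most $1/\Lambda$. ∎

### A.6 Proof of Corollary 7

By Lemma 2, $\Gamma=4n$ for the pooled network and $\Gamma=\sqrt{d/c_0}$ for the strided one. It suffices to show that the data are $R$-realizable for both, with $R=\mathrm{polylog}(d)$. Theorem 6 then applies to both networks with $c$ and $1/\gamma$ equal to a large fixed power of $d$.

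After $J$ stages the grid has side $4n$, and each receptive field has side less than $2^{J+2}$. The positions with both coordinates divisible by $4$ therefore each see a single base pixel. At such a position, the limit kernel between normalized colors $v,v'$ is $|v||v'|\,\kappa^{\circ J}(\langle\bar v,\bar v'\rangle)$.

The Taylor coefficients $\kappa_m$ of $\kappa$ are nonnegative, and they are positive for even $m$. So this kernel dominates $\lambda\langle v,v'\rangle$ in the positive semidefinite order, where
$$\lambda=(\kappa^{\circ J})'(0)=\prod_{i<J}(1-\varphi_i/\pi),\qquad\varphi_0=\pi/2,\quad\cos\varphi_{i+1}=\kappa(\cos\varphi_i).$$
By (4), $\varphi_i-\varphi_{i+1}\gtrsim\varphi_i^2$. Hence $\varphi_i\lesssim1/(i+1)$ and $\lambda\ge(J+1)^{-C}$.

Let $X$ be the Gram matrix of the base images, divided by their dimension. Let $U$ be the limit Gram matrix of the inputs of the dense layer. One position in $16$ is of the above type, and the others contribute positive semidefinite terms. So $U\succeq\lambda X/16$.

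The base images are pairwise non-proportional. So for some even $m\ge2$, depending only on them, the entrywise power $X^{\circ m}$ is positive definite. Expand $\kappa$ in the dense layer and keep the term of degree $m$. The Schur product theorem and $U_{ii}\le1$ give
$$\lambda_{\min}(K^\infty)\ge\kappa_m\,(\lambda/16)^m\,\lambda_{\min}(X^{\circ m})\ge1/\mathrm{polylog}(d).$$
The minimum-norm interpolant of the labels therefore has RKHS norm at most $\mathrm{polylog}(d)$. ∎
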